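\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{remark}[defn]{Remark}
\newtheorem{setup}[defn]{Notation}
\newtheorem{ass}[defn]{Assumption}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\fff}{\mathcal{F}}
\newcommand{\hhh}{\mathcal{H}}
\newcommand{\kkk}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\title{\Large\bf The Price of No-Arbitrage for Linear Factor Models\\ of HJM-type Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy a linear factor model can lose when it is required to be arbitrage-free, in the sense that its prices are martingales under an equivalent measure. The market is any square-integrable arbitrage-free term structure of discounted or futures prices. Squared errors are discounted at rate $\rho$ in time and at rate $\gamma$ in maturity, and the squared Sharpe ratio is assumed to be at most $\gamma-\rho$. Suppose first that the model must use the pricing kernel of the market, completed by independent noise where this bound is not attained. Then the best $d$-factor model has at most $2d+1$ times the mean-squared error of $d$ principal components, and this constant is sharp. To reach the ratio $1+\varepsilon$, for $0<\varepsilon\le d$, order $d\log(1+1/\varepsilon)$ additional factors are sufficient and, in the worst case, necessary. For a single curve and an unrestricted kernel, the sharp constant is $d+1$, and $46d$ factors remove the loss entirely. If the squared Sharpe ratio is a constant above $\gamma-\rho$, no bound of this kind holds for any number of factors. For time-homogeneous Gaussian bond markets we obtain arbitrage-free affine models whose tracking variance obeys the bounds $2d+1$ and $1+\varepsilon$.
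\end{abstract}

\noindent{\itshape Keywords:} Arbitrage-Free Regularization, Consistent HJM Models, Principal Components, Hankel Operators, Model Selection, Bond Pricing.

\section{Introduction}

In the framework of \cite{HJM}, the state of a market is a whole curve, indexed by maturity. In practice this curve is replaced by a few factors, often its leading principal components. The consistency theory of \cite{BC,Fil} shows that such a reduction usually creates arbitrage, because the loadings of an arbitrage-free model must satisfy rigid differential equations.

Kratsios and Hyndman \cite{KH} proposed to learn an accurate factor model first, and then to replace it by the nearest arbitrage-free one. They applied this \emph{arbitrage-free regularization} to a principal component model of German bond data and found that little accuracy was lost. Related evidence for the Nelson--Siegel family is reported in \cite{CDR,CNV}. The value of the method depends on this observation being a general fact. The theory in \cite{KH} concerns convergence to the nearest arbitrage-free model, and leaves open how far away that model is.

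This paper answers that question for linear factor models, when both the loadings and the factors may be learned. Let $\tau_d$ be the mean-squared error left by $d$ principal components of a square-integrable arbitrage-free market, with weight $e^{-\rho t-\gamma u}$ at time $t$ and time to maturity $u$. No linear $d$-factor model does better. Suppose that the squared Sharpe ratio is at most $\gamma-\rho$.
\begin{enumerate}[(i)]
\item Let the model be required to use the pricing kernel of the market, completed as in Lemma~\ref{lem_completion}. Then $d$ factors achieve the error $(2d+1)\tau_d$, and $2d+1$ cannot be lowered. For $0<\varepsilon\le d$, the number of additional factors needed to guarantee the error $(1+\varepsilon)\tau_d$ is of exact order $d\log(1+1/\varepsilon)$ (Theorem~\ref{thrm_main}).
\item Let the market be a single curve, and let the kernel be free. Then the sharp constant is $d+1$, and the infimal error with $46d$ factors is at most $\tau_d$ (Theorem~\ref{thrm_free}).
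\end{enumerate}
The bound on the Sharpe ratio is the exact threshold for such results (Theorem~\ref{thrm_threshold}). It holds with equality when the reference measure is a martingale measure and the weight is $e^{-t-u}$. These are the constraint and the time--maturity weight chosen in \cite{KH}, and in that case no completion is needed. The market is not assumed to be Markov, Gaussian, continuous, stationary, or smooth in the maturity.

The proofs rest on two observations. The first is that, in suitable bases, absence of arbitrage turns the whole random field of prices into a block Hankel matrix. The second is an approximation theorem of independent interest. Every infinite Hilbert--Schmidt block Hankel matrix has a \emph{Hankel} approximant of rank $O(d\log(2+1/\varepsilon))$ whose squared error is within a factor $1+\varepsilon$ of that of its best \emph{unstructured} approximant of rank $d$. This order is optimal.

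Hankel methods were brought to deterministic-volatility HJM models in \cite{BG}, for the problem of exact realization. Arbitrage-free finite-dimensional approximations are constructed in \cite{BK} from a fixed basis, with rates that depend on smoothness. Consistent discount curve models are fitted and reduced by kernel methods in \cite{CKE}; see also \cite{CEFK}. We know of no earlier bound relative to principal components.

On the operator side, the theorem of Adamyan, Arov and Krein \cite{AAK} says that Hankel structure costs nothing in the operator norm. The upper bounds $2d+1$ and $d+1$ follow quickly from it, by singular value estimates of the kind used in \cite{Glo}. Their sharpness and the results on additional factors need further arguments. For finite matrices, the gap between the Frobenius and operator norm problems is studied for rank one in \cite{KPP}. Structure-preserving bounds for positive semi-definite $n\times n$ Hankel matrices, with additive error and a rank that grows with $n$, are proved in \cite{KMS}.

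Two limitations should be kept in mind. As in the projection problem of \cite{KH}, arbitrage-free refers to a martingale property. Our general approximants need not preserve positivity or a prescribed payoff at maturity. Also, bond prices are nonlinear in forward rates, and forward-rate models are treated here only in the time-homogeneous Gaussian case (Theorem~\ref{thrm_bond}).

\subsection{Background}
The results that will be quoted are collected first. Hilbert spaces are real and separable, and are complexified where needed.

\subsubsection{Hankel Matrices}
For a Hilbert--Schmidt operator $\Gamma$, write $\|\Gamma\|$ for its Hilbert--Schmidt norm, $\|\Gamma\|_{\op}$ for its operator norm, and $s_1(\Gamma)\ge s_2(\Gamma)\ge\dots$ for its singular values. Its squared distance to the operators of rank at most $d$ is
\[
\tau_d(\Gamma)\triangleq\sum_{j>d}s_j(\Gamma)^2 .
\]
A \emph{Hankel matrix} is a Hilbert--Schmidt operator $\Gamma=(a_{i+j})_{i,j\ge0}$ from $\ell^2(E)$ to $\ell^2(F)$, whose entries are operators from $E$ to $F$. Equivalently, $\Gamma S=U^*\Gamma$, where $S$ and $U$ are the right shifts on the two spaces. Hankel matrices form a closed linear space. Those of rank at most $k$ form a weakly closed set, so nearest points in that set exist. Two theorems will be used.
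\begin{enumerate}
\item[(AAK)] For every Hankel matrix $\Gamma$ and every $k$, there is a Hankel matrix $H$ of rank at most $k$ with $\|\Gamma-H\|_{\op}=s_{k+1}(\Gamma)$; see \cite{AAK,Glo,T85}.
\item[(RK)] Let $E=\rr$, identify the complexification of $\ell^2$ with the Hardy space $H^2$, and let $k_\zeta(z)=(1-|\zeta|^2)^{1/2}/(1-\bar\zeta z)$. Then every Hankel matrix satisfies $\|\Gamma\|_{\op}^2\le 4e\sup_{|\zeta|<1}\|\Gamma k_\zeta\|^2$. This form of Bonsall's theorem is \cite[Theorem 1.1]{T12}.
\end{enumerate}
Statement (AAK) holds over the reals. When $\Gamma$ has finitely many non-zero blocks of finite size, the formulas of \cite{Glo} are real for real data. The general case follows by truncating $\Gamma$ and taking a weak limit of the approximants.

\subsubsection{Semigroups of Isometries}\label{sss_semigroups}
Let $(U_h)_{h\ge0}$ be a strongly continuous semigroup of isometries whose ranges have trivial intersection. Its cogenerator
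\[
U=I-2\int_0^\infty e^{-h}U_h\,dh
\]
is unitarily equivalent to the right shift on some $\ell^2(F)$. Moreover, $U_h$ is the strong limit of $\exp\big(h(xU+I)(xU-I)^{-1}\big)$ as $x\uparrow1$; see \cite[Sections III.8--9]{SF}. Hence the semigroup and its cogenerator have the same invariant subspaces and satisfy the same intertwining relations. For right translation on $L^2(\rr_+;E)$, one has $F=E$.

\subsubsection{Arbitrage Theory}
Fix a stochastic base $(\Omega,\fff,(\fff_t),\pp)$ satisfying the usual conditions, with $\fff$ countably generated up to null sets. A \emph{kernel} is a strictly positive c\`adl\`ag martingale $D$ with $D_0=1$. On every finite horizon it is the density process of a measure equivalent to $\pp$. If all prices become martingales after multiplication by $D$, then this is an equivalent martingale measure, which excludes arbitrage.

Suppose, for example, that $D$ is the stochastic exponential $\mathcal{E}(-\int\lambda\,dW)$, with a bounded market price of risk $\lambda$. Then $D_t^2\exp(-\int_0^t|\lambda_s|^2ds)$ is a martingale, and $|\lambda|$ bounds all instantaneous Sharpe ratios \cite{HJ}. Assumption~\ref{ass_Sharpe} below uses this property to define the squared Sharpe ratio of a kernel that may jump.

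An \emph{extension} of the base is its product with the canonical space of an independent finite-dimensional Brownian motion $W'$, with the augmented product filtration.

\subsection{The Arbitrage-Free Approximation Problem}
Fix $\rho,\gamma>0$ and a Hilbert space $E\neq\{0\}$. The case $E=\rr$ is that of a single curve. Larger spaces allow for several curves, or for a further index such as a strike.

\begin{defn}
A \emph{field} is an $E$-valued family $X_t(u)$, $t,u\ge0$, measurable for the product of the progressive and Borel $\sigma$-algebras, such that
\[
\|X\|^2\triangleq\ee\int_0^\infty\!\!\int_0^\infty e^{-\rho t-\gamma u}|X_t(u)|^2\,du\,dt<\infty .
\]
Fields that agree almost everywhere are identified. A field is \emph{priced by} $D$ if it has a representative for which $(D_tX_t(T-t))_{0\le t<T}$ is a martingale for almost every $T$. A \emph{$k$-factor model} is a field of the form
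\[
Y_t(u)=\sum_{i=1}^k\beta^i_t\,\phi_i(u),
\]
with deterministic loadings $\phi_i$ and real progressive factors $\beta^i$.
\end{defn}

Futures curves, forward variance curves and discounted price curves are examples of priced fields, when they are square-integrable. Given a market $X$ priced by $D$, three errors are compared:
\begin{align}
\tau_d(X)&\triangleq\inf\big\{\|X-Y\|^2:\ Y\text{ is a $d$-factor model}\big\},\tag{PCA}\label{PCA}\\
e_k(X)&\triangleq\inf\big\{\|X-Y\|^2:\ Y\text{ is a $k$-factor model priced by }D\big\},\tag{AF}\label{AF}\\
e_k^*(X)&\triangleq\inf\big\{\|X-Y\|^2:\ Y\text{ is a $k$-factor model, some kernel prices $X$ and $Y$}\big\}.\tag{AF$^*$}\label{AFs}
\end{align}
In \eqref{AFs}, the model and the kernel may be defined on an extension. For $D\equiv1$, the constraint in \eqref{AF} is that of \cite{KH}, with martingales in place of local martingales. In contrast to \cite{KH}, the factor process is not fixed in advance, and the error is measured against the market. Distance to a prescribed model is treated in Corollary~\ref{cor_projection}.

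\begin{setup}\hfill
\begin{enumerate}[(i)]
\item $\hhh\triangleq L^2(\rr_+,e^{-\gamma u}du;E)$ and $T_hg\triangleq g(\cdot+h)$. A subspace $V\subseteq\hhh$ is \emph{invariant} if $T_hV\subseteq V$ for all $h\ge0$. Its orthogonal projection is $P_V$.
\item $\kkk$ is the space of real progressive processes with $\|\xi\|^2=\ee\int_0^\infty e^{-\rho t}\xi_t^2\,dt<\infty$.
\item $\Gamma_X:\hhh\to\kkk$ is given by $(\Gamma_Xg)_t=\langle X_t,g\rangle_\hhh$.
\end{enumerate}
\end{setup}

The map $X\mapsto\Gamma_X$ is a linear isometry from the fields onto the Hilbert--Schmidt operators. It sends the $k$-factor models onto the operators of rank at most $k$. Therefore $\tau_d(X)=\tau_d(\Gamma_X)$, and \eqref{PCA} is solved by the leading eigenfunctions of the second-moment operator $\Gamma_X^*\Gamma_X$.

If $V$ is invariant and finite-dimensional, then $T_h=e^{h\Lambda}$ on $V$ for some linear map $\Lambda$. The elements of $V$ lie in the domain of the generator of $(T_h)$. They are therefore continuous, and
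\begin{equation}\label{eq_quasiexp}
g(u)=(e^{u\Lambda}g)(0),\qquad g\in V.
\end{equation}

\begin{ass}\label{ass_Sharpe}
There is a progressive process $a$, the squared Sharpe ratio, such that $D_t^2\exp(-\int_0^ta_s\,ds)$ is a martingale and
\[
0\le a\le\gamma-\rho .
\]
The kernel is called \emph{balanced} if $a\equiv\gamma-\rho$. In particular, $D\equiv1$ is balanced when $\gamma=\rho$.
\end{ass}

\section{Sharp Bounds for \eqref{AF} and \eqref{AFs}}

The problem is first reduced to balanced kernels, and then to Hankel matrices. The matrix problem is solved next. The section ends with free kernels and with the role of Assumption~\ref{ass_Sharpe}.

\begin{lem}[Completion]\label{lem_completion}
Under Assumption~\ref{ass_Sharpe}, let $L=\mathcal{E}\big(\int\sqrt{\gamma-\rho-a}\,dW'\big)$ on an extension. Then $DL$ is a balanced kernel, and it prices every field that is priced by $D$.
\end{lem}
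\begin{proof}
Let $(\fff'_t)$ be the extended filtration, and let $\mathcal G_t=\fff\vee\fff'_t$. Suppose that $M$ is an $(\fff_t)$-martingale, that $L'$ is an $(\fff_t')$-adapted $(\mathcal G_t)$-martingale, and that $ML'$ is integrable. Conditioning on $\mathcal G_t$ and then on $\fff_t'$ gives
\begin{equation}\label{eq_product}
\ee[M_TL'_T\mid\fff'_t]=M_tL'_t,\qquad t\le T.
\end{equation}
Integrability is automatic if $L'\ge0$ and $L'_0=1$. Taking $L'=L$ shows that $DL$ is a kernel and proves the pricing claim. Next take
\[
M=D^2e^{-\int a},\qquad L'=L^2e^{-\int(\gamma-\rho-a)}=\mathcal{E}\Big(2\int\sqrt{\gamma-\rho-a}\,dW'\Big).
\]
This shows that $e^{-(\gamma-\rho)t}(D_tL_t)^2$ is a martingale.
\end{proof}

Completion changes neither $\tau_d(X)$ nor the price of any claim of the original market. The next result takes the place of the HJM drift condition. It uses the pricing semigroup (see \cite{HS}), which for a balanced kernel is a multiple of the adjoint of a semigroup of isometries.

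\begin{prop}[Hankel Condition]\label{prop_Hankel}
Let $D$ be balanced. There are identifications $\hhh=\ell^2(E)$ and $\kkk=\ell^2(F)$, with $F\ne\{0\}$, such that the following hold.
\begin{enumerate}[(i)]
\item If $X$ is priced by $D$, then $\Gamma_X$ is a Hankel matrix.
\item Every Hankel matrix of rank at most $k$ is $\Gamma_Y$ for a $k$-factor model $Y$ priced by $D$.
\item A closed subspace $V\subseteq\hhh$ is invariant if and only if $SV^\perp\subseteq V^\perp$.
\end{enumerate}
\end{prop}
\begin{proof}
Define semigroups on $\hhh$ and on $\kkk$ by
\[
(S_hg)(u)=e^{\gamma h/2}g(u-h)\one_{u\ge h},\qquad
(U_h\xi)_t=e^{(\rho-\gamma/2)h}\frac{D_t}{D_{t-h}}\,\xi_{t-h}\one_{t\ge h}.
\]
The first is unitarily equivalent to right translation on $L^2(\rr_+;E)$. The second consists of isometries, because $\ee[(D_{t+h}/D_t)^2\mid\fff_t]=e^{(\gamma-\rho)h}$. Its ranges have trivial intersection, since $U_h\xi$ vanishes before time $h$.

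If $\xi$ is bounded, adapted and continuous, then $U_h\xi\to\xi$ almost everywhere as $h\downarrow0$. The norms are equal, so the convergence holds in $\kkk$. Such processes are dense, so $(U_h)$ is strongly continuous. Choose the identifications of Section~\ref{sss_semigroups}, in which the two cogenerators are the shifts $S$ and $U$. The adjoint semigroups are
\[
S_h^*=e^{-\gamma h/2}T_h,\qquad
(U_h^*\xi)_t=e^{-\gamma h/2}D_t^{-1}\ee[D_{t+h}\xi_{t+h}\mid\fff_t].
\]
This proves (iii). Moreover, $\Gamma_X$ is Hankel if and only if $\Gamma_XS_h=U_h^*\Gamma_X$ for all $h$. That is the case if and only if, for every $h$ and almost every $t$,
\begin{equation}\label{eq_pricing}
D_t\,T_hX_t=\ee[D_{t+h}X_{t+h}\mid\fff_t]\quad\text{in }\hhh .
\end{equation}
Here $D_tX_t$ is integrable for almost every $t$, by the Cauchy--Schwarz inequality. By Fubini's theorem, every field priced by $D$ satisfies \eqref{eq_pricing}. This proves (i).

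For (ii), let $\Gamma_Y$ be Hankel of rank at most $k$. The range $V$ of $\Gamma_Y^*$ contains $Y_t$ almost everywhere. It is invariant, because $S_h^*\Gamma_Y^*=\Gamma_Y^*U_h$. Write $T_h=e^{h\Lambda}$ on $V$, and put $M_t=D_te^{-t\Lambda}Y_t$.

By \eqref{eq_pricing} and Fubini's theorem, there are times $t_n\uparrow\infty$ such that $M_t=\ee[M_{t_n}\mid\fff_t]$ for almost every $t<t_n$. The c\`adl\`ag versions of these martingales agree on their common domains. Thus $Y$ has a representative for which $M$ is a martingale. By \eqref{eq_quasiexp}, $D_tY_t(T-t)=(e^{T\Lambda}M_t)(0)$, which is a martingale for every $T$.
\end{proof}

The approximation of Hankel matrices relies on the next estimate. It says that a Hankel matrix which correlates with an arbitrary matrix of low rank also correlates with a Hankel matrix of rank two. Put
\[
\nu(R)\triangleq\max\big\{\langle R,H\rangle:\ H\text{ Hankel},\ \operatorname{rank}H\le2,\ \|H\|\le1\big\}.
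\]
The estimate is closely related to Peller's description of Hankel operators in the Schatten classes \cite{Pel}, in the form with constant $\sqrt p$ due to de la Salle \cite{dlS}. A direct proof is given.

\begin{lem}\label{lem_correlation}
Let $R$ be a Hankel matrix, let $B$ be any operator of rank at most $m$, and let $N\ge2$ be real. Then
\[
\langle R,B\rangle\le3\Big(\nu(R)\sqrt{m\log N}+\frac{\|R\|}{\sqrt N}\Big)\|B\| .
\]
\end{lem}
\begin{proof}
Write $R=(r_{i+j})$ and $\nu=\nu(R)$. The trace norm of $B$ is at most $\sqrt m\|B\|$. It therefore suffices to write $R=R'+R''$ with
\[
\|R'\|_{\op}\le3\nu\sqrt{\log N},\qquad \|R''\|\le3\|R\|/\sqrt N .
\]

Let $|z|<1$, and let $J$ be a complex rank-one operator from $E$ to $F$ of norm one. The matrix $(z^{i+j}J)$ has rank one and norm $(1-|z|^2)^{-1}$. Its real part is a Hankel matrix of rank at most two. Testing $R$ against these real parts gives
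\[
\Big\|\sum_{n\ge0}(n+1)r_nz^n\Big\|_{\op}\le\frac{\nu}{1-|z|^2}.
\]
For $y>0$, let $G_y$ be the Hankel matrix with entries $(n+1)e^{-(n+1)y}r_n$, where $n=i+j$. The operator norm of a Hankel matrix is at most the supremum norm of its symbol. Hence
\begin{equation}\label{eq_Gy}
\|G_y\|_{\op}\le\frac{\nu e^{-y}}{1-e^{-2y}}\le\frac{\nu}{2y}.
\end{equation}

Let $\Delta=\Delta_y$ be the diagonal operator with entries $e^{-(i+1/2)y}$, on either sequence space. Put $\alpha=i+\frac12$ and $\alpha'=j+\frac12$. For $q\ge1$, the $(i,j)$ entry of $6\int_0^\infty(\Delta-\Delta^2)G_y\Delta^q\,dy$ is $\mu_q(\alpha,\alpha')\,r_{i+j}$, where
\[
\mu_q(\alpha,\alpha')=\frac{6\alpha(\alpha+\alpha')}{\big(2\alpha+(q+1)\alpha'\big)\big(3\alpha+(q+1)\alpha'\big)} .
\]
Observe that
\[
\mu_1(\alpha,\alpha')+\mu_2(\alpha',\alpha)=\frac{3\alpha}{3\alpha+2\alpha'}+\frac{2\alpha'}{3\alpha+2\alpha'}=1 .
\]
Thus $R=R'+R''$, where $R''$ has entries $\big(\mu_N(\alpha,\alpha')+\mu_N(\alpha',\alpha)\big)r_{i+j}$ and, entry by entry,
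\[
R'=6\int_0^\infty\Big[(\Delta-\Delta^2)G_y(\Delta-\Delta^N)+(\Delta^2-\Delta^N)G_y(\Delta-\Delta^2)\Big]dy .
\]

Frullani's integral gives, for every vector $g$ and all $p,q>0$,
\[
\int_0^\infty\|(\Delta^p-\Delta^q)g\|^2\,\frac{dy}{y}=\|g\|^2\log\frac{(p+q)^2}{4pq}.
\]
The logarithm equals $\log\frac98$ for $(p,q)=(1,2)$. It is at most $\log N$ for $(1,N)$ and for $(2,N)$. By \eqref{eq_Gy} and the Cauchy--Schwarz inequality,
\[
\|R'\|_{\op}\le6\nu\sqrt{\log(9/8)\,\log N}\le3\nu\sqrt{\log N}.
\]

Finally, $\mu_N(\alpha,\alpha')\le2/(2+(N-1)x)$, where $x=\alpha'/(\alpha+\alpha')$. Along the antidiagonal $i+j=n$, the values of $x$ are the midpoints of $n+1$ equal subintervals of $[0,1]$. By convexity, the mean of $\mu_N^2$ along this antidiagonal is at most
\[
\int_0^1\frac{4\,dx}{(2+(N-1)x)^2}=\frac2{N+1}.
\]
The same holds with $\alpha$ and $\alpha'$ exchanged. Therefore $\|R''\|\le2\sqrt{2/(N+1)}\,\|R\|\le3\|R\|/\sqrt N$.
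\end{proof}

For a Hankel matrix $\Gamma$, let $e_k(\Gamma)$ be its squared distance to the Hankel matrices of rank at most $k$.

\begin{prop}[Upper Bounds]\label{prop_upper}
Let $\Gamma$ be a Hankel matrix and let $k\ge d\ge1$.
\begin{enumerate}[(i)]
\item $e_k(\Gamma)\le\dfrac{2k+1}{k-d+1}\,\tau_d(\Gamma)$.
\item If $0<\varepsilon\le3$ and $k\ge4400\,d\log(900/\varepsilon)$, then $e_k(\Gamma)\le(1+\varepsilon)\tau_d(\Gamma)$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $s_j=s_j(\Gamma)$ and $\tau=\tau_d(\Gamma)$.

(i) Take $H$ from (AAK). Every singular value of $\Gamma-H$ is at most $s_{k+1}$. Also $s_{j+k}(\Gamma-H)\le s_j$, since $H$ has rank at most $k$. Hence
\[
\|\Gamma-H\|^2\le2k\,s_{k+1}^2+\tau_k(\Gamma)\le\tau+(k+d)s_{k+1}^2 .
\]
The claim follows from $(k-d+1)s_{k+1}^2\le\tau$.

(ii) Let $A$ have rank at most $d$ and satisfy $\|\Gamma-A\|^2=\tau$. Let $\bar A$ be its orthogonal projection onto the Hankel matrices, and put $\eta=\|A-\bar A\|$. Then
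\[
\tau=\|\Gamma-\bar A\|^2+\eta^2 .
\]
The first step replaces $A$ by a matrix whose size is comparable to its distance $\eta$ from the Hankel matrices. Since $\tau_d(\bar A)\le\eta^2$, part (i) gives a Hankel matrix $H_0$ of rank at most $2d$ with $\|\bar A-H_0\|\le2\eta$. Put $B=A-H_0$ and $R_0=\Gamma-H_0$. Then
\[
\operatorname{rank}B\le3d,\qquad\|B\|^2\le5\eta^2,\qquad\|R_0\|\le\|\Gamma-\bar A\|+2\eta\le\sqrt{5\tau}.
\]

The second step applies the orthogonal greedy algorithm (see \cite{DT}) to $R_0$. Given $R_m$, let $H_{m+1}$ attain the maximum defining $\nu_m=\nu(R_m)$. Let $Z_{m+1}$ be the orthogonal projection of $R_0$ onto the span of $H_1,\dots,H_{m+1}$, and put $R_{m+1}=R_0-Z_{m+1}$. With $Z_0=0$, this gives
\[
\operatorname{rank}Z_m\le2m,\qquad R_m\perp Z_m,\qquad\|R_{m+1}\|^2\le\|R_m\|^2-\nu_m^2 .
\]
Now $\Gamma-A=R_m+(Z_m-B)$. Since $Z_m+H_0$ is Hankel, $\|Z_m-B\|\ge\eta$. Expanding the square yields
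\[
x_m\triangleq\|R_m\|^2-\tau+\eta^2\le2\langle R_m,B\rangle .
\]
Lemma~\ref{lem_correlation}, with $N=900/\varepsilon$, therefore gives
\begin{equation}\label{eq_xm}
x_m\le6\eta\,\nu_m\sqrt{15\,d\log N}+\eta\sqrt{\varepsilon\tau}.
\end{equation}

Put $K=2160\,d\log N$ and $n=\lceil K\rceil$. Suppose that $\|R_m\|^2>(1+\varepsilon)\tau$ for all $m\le n$. Then
\[
x_m>\eta^2+\varepsilon\tau\ge2\eta\sqrt{\varepsilon\tau},
\]
so \eqref{eq_xm} implies $x_m^2<K\eta^2\nu_m^2$. In particular $\eta>0$. For $m<n$, we have $0<x_{m+1}\le x_m-\nu_m^2$, and hence
\[
\frac1{x_{m+1}}-\frac1{x_m}\ge\frac{\nu_m^2}{x_m^2}>\frac1{K\eta^2}.
\]
Summing gives $x_n<K\eta^2/n\le\eta^2$, a contradiction.

Thus $\|\Gamma-(H_0+Z_m)\|^2\le(1+\varepsilon)\tau$ for some $m\le n$. The Hankel matrix $H_0+Z_m$ has rank at most $2d+2n\le4400\,d\log N$.
\end{proof}

\begin{prop}[Lower Bounds]\label{prop_lower}
Let $d\ge1$, $r\ge0$ and $k=d+r$. For any non-zero $E$ and $F$, the supremum of $e_k(\Gamma)/\tau_d(\Gamma)$ over the Hankel matrices of finite rank greater than $d$ is at least each of the numbers
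\[
\frac{(2k+1)(r+1)}{(2r+1)^2}\qquad\text{and}\qquad1+\frac{256^{-k/d}}{22}.
\]
\end{prop}
\begin{proof}
It suffices to treat $E=F=\rr$. Indeed, a scalar example can be placed on fixed unit vectors of $E$ and $F$. Compressing an approximant to these vectors preserves its Hankel form, and increases neither its rank nor its error.

\emph{First bound.} Put $n=2r+1$. Let $\Gamma^M$ have entries $a_{d-1}=M$ and $a_{2k}=1$, all others being zero, and let $M\to\infty$. Split every matrix into four blocks, by separating the first $d$ rows and columns from the rest. Write $J_m$ for the $m\times m$ matrix with ones on its main antidiagonal and zeros elsewhere. Then $\Gamma^M_{11}=MJ_d$ and $\Gamma^M_{22}=J_n\oplus0$, and the other two blocks do not depend on $M$. Replacing $\Gamma^M_{22}$ by $\Gamma^M_{21}(\Gamma^M_{11})^{-1}\Gamma^M_{12}$ produces a matrix of rank $d$. Hence
\begin{equation}\label{eq_tauM}
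\tau_d(\Gamma^M)\le n+O(1/M).
\end{equation}

Let $H$ be a nearest Hankel matrix of rank at most $k$. Comparison with the matrix that keeps only $a_{d-1}$ shows that $\|\Gamma^M-H\|^2\le2k+1$. Thus $H_{11}^{-1}=O(1/M)$, while $H_{12}$ and $H_{21}$ are bounded. The Schur complement $H_{22}-H_{21}H_{11}^{-1}H_{12}$ has rank at most $r$. Since $J_n$ is orthogonal, the leading $n\times n$ corner of $\Gamma^M_{22}-H_{22}$ has squared norm at least $n-r-O(1/M)$.

The entry of $\Gamma^M-H$ with index $2d+m$ occurs at most $\min(m+1,n)$ times in that corner. In the whole matrix it occurs $2d+m+1\ge(1+2d/n)\min(m+1,n)$ times. Therefore
\[
e_k(\Gamma^M)\ge\frac{(2k+1)(r+1)}{n}-O(1/M).
\]
Together with \eqref{eq_tauM}, this proves the first bound.

\emph{Second bound.} Put $n=\lceil4k/d\rceil+1$ and $N_l=4^ld$ for $1\le l\le n$. Let $\Gamma$ have entries $a_{N_l-1}=1$ for these $l$, all others being zero. Then $\|\Gamma\|^2=\sum_lN_l\le\frac43\,4^nd$. Each of the first $d$ rows contains $n$ ones. Keeping only these rows shows that
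\[
\tau_d(\Gamma)\le\|\Gamma\|^2-nd .
\]

Let $\Theta$ be the matrix with entry $2$ at the positions where $i+j=N_l-1$ and $N_l/4\le i<3N_l/4$ for some $l$, and with zeros elsewhere. No two of these positions share a row or a column, so $\|\Theta\|_{\op}=2$. The matrices $\Theta$ and $\Gamma$ have the same antidiagonal sums. Hence every Hankel matrix $H$ of rank at most $k$ satisfies
\[
\langle\Gamma,H\rangle=\langle\Theta,H\rangle\le2\sqrt k\,\|H\|,\qquad\text{and so}\qquad\|\Gamma-H\|^2\ge\|\Gamma\|^2-4k .
\]
It follows that $e_k(\Gamma)-\tau_d(\Gamma)\ge nd-4k\ge d$. Therefore
\[
\frac{e_k(\Gamma)}{\tau_d(\Gamma)}-1\ge\frac34\,4^{-n}\ge\frac3{64}\,256^{-k/d}.\qedhere
\]
\end{proof}

The main result can now be stated. For a kernel $D$, define the \emph{price of no-arbitrage} by
\[
p(k,d)\triangleq\sup\Big\{\frac{e_k(X)}{\tau_d(X)}:\ X\text{ is priced by }D,\ \tau_d(X)>0\Big\}.
\]

\begin{thrm}\label{thrm_main}
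Let Assumption~\ref{ass_Sharpe} hold. If $D$ is not balanced, replace it and the base by their completion from Lemma~\ref{lem_completion}. Then the infimum in \eqref{AF} is attained, and the following hold for $d\ge1$ and $k=d+r\ge d$.
\begin{enumerate}[(i)]
\item $p(d,d)=2d+1$. More generally,
\[
\frac{(2k+1)(r+1)}{(2r+1)^2}\le p(k,d)\le\frac{2k+1}{r+1}.
\]
\item If $k\ge2d$, then
\[
\tfrac1{22}\,256^{-k/d}\le p(k,d)-1\le900\,e^{-k/(4400d)} .
\]
\item There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le d$, the least $r\ge0$ with $p(d+r,d)\le1+\varepsilon$ satisfies
\[
c\,d\log(1+1/\varepsilon)\le r\le C\,d\log(1+1/\varepsilon).
\]
\end{enumerate}
\end{thrm}
\begin{proof}
By Proposition~\ref{prop_Hankel}, $e_k(X)=e_k(\Gamma_X)$, this infimum is attained, and every Hankel matrix of finite rank comes from a market. Propositions~\ref{prop_upper} and~\ref{prop_lower} then give (i) and the lower bound in (ii). The latter holds for all $k\ge d$.

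For the upper bound in (ii), let $\varepsilon$ be its right-hand side. If $\varepsilon\le3$, apply Proposition~\ref{prop_upper}(ii). Otherwise use (i), which gives $p(k,d)\le4$ for $k\ge2d$.

It remains to prove (iii). If $\varepsilon\ge2$, then $p(d+r,d)\le2+2d/(r+1)$ shows that some $r\le4d/\varepsilon$ suffices. If $\varepsilon<2$, use Proposition~\ref{prop_upper}(ii).

Conversely, let $p(d+r,d)\le1+\varepsilon$. Then $r\ge1$, because $\varepsilon<2d$. By (i), $p(d+r,d)\ge\frac12+d/(2r+1)$. Together with the exponential lower bound, this gives
\[
r\ge\frac{d}{3(\varepsilon+1/2)}\qquad\text{and}\qquad r\ge d\Big(\frac{\log(1/(22\varepsilon))}{\log256}-1\Big).
\]
The second inequality gives the claim for $\varepsilon$ below a small absolute constant. The first gives it for all other $\varepsilon$.
\end{proof}

\begin{remark}
The numerical constants in (ii) have not been optimized. If $D\equiv1$ and $\gamma=\rho$, then $\ee X$ and $X-\ee X$ are both priced. The upper bounds therefore also hold for centered principal components and models with a deterministic intercept.
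\end{remark}

The projection of a prescribed model, as considered in \cite{KH}, is a non-convex problem. Its value is controlled by that of a linear one.

\begin{cor}\label{cor_projection}
Let $D$ be balanced, let $\varphi$ be any $d$-factor model, and let $\eta$ be its distance to the linear space of all fields priced by $D$. There is a nearest $d$-factor model $Y$ priced by $D$, and
\[
\eta^2\le\|\varphi-Y\|^2\le(2d+2)\,\eta^2 .
\]
\end{cor}
\begin{proof}
Hankel matrices of finite rank are dense among all Hankel matrices. By Proposition~\ref{prop_Hankel}, $\eta=\|\Gamma_\varphi-\bar A\|$, where $\bar A$ is the Hankel projection of $\Gamma_\varphi$. Every Hankel matrix $H$ satisfies $\|\Gamma_\varphi-H\|^2=\eta^2+\|\bar A-H\|^2$. Since $\tau_d(\bar A)\le\eta^2$, the claim follows from Proposition~\ref{prop_upper}(i).
\end{proof}

In particular, a $d$-factor model that fits some market priced by $D$ can be made arbitrage-free by a correction of at most $\sqrt{2d+2}$ times its root-mean-square fitting error.

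Next, the kernel is allowed to vary. In that case the only constraint is on the loadings. The necessity of this constraint is a version of the familiar consistency condition \cite{BC,Fil}.

\begin{prop}\label{prop_invariant}
Let $X$ be priced by some kernel $D$, not necessarily satisfying Assumption~\ref{ass_Sharpe}. Then
\[
e_k^*(X)=\inf\big\{\|X-P_VX\|^2:\ V\text{ invariant},\ \dim V\le k\big\}.
\]
\end{prop}
\begin{proof}
Let $Y=\sum_i\beta^i\phi_i$ be a $k$-factor model priced by a kernel $D'$. We may take the $\phi_i$ to be a basis of the smallest subspace $V$ that contains $Y_t$ almost everywhere. Fix $h>0$. For almost every $(t,u)$,
\[
D_t'\,Y_t(u+h)=\ee\Big[\sum_iD'_{t+h}\beta^i_{t+h}\phi_i(u)\,\Big|\,\fff'_t\Big].
\]
The $\phi_i$ are linearly independent, so any set of full measure contains finitely many $u$ whose values determine the coefficients. Hence each $D'_{t+h}\beta^i_{t+h}$ is integrable for almost every $t$. It follows that $T_hY_t\in V$ almost everywhere. By minimality, $\{g\in V:T_hg\in V\}=V$. Thus $V$ is invariant, and $\|X-Y\|\ge\|X-P_VX\|$.

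Conversely, let $V$ be invariant, with $\dim V\le k$ and $T_h=e^{h\Lambda}$ on $V$. Truncation and backward averaging in time approximate $P_VX$ by a bounded adapted $V$-valued process $g$, with $g_0=0$ and with a bounded time derivative $\dot g$. On an extension, let $W'$ be a Brownian motion in $V$. For $\delta>0$, put
\[
Y=g+\delta W',\qquad\vartheta=(\dot g-\Lambda Y)/\delta,\qquad L=\mathcal{E}\Big(-\int\vartheta\,dW'\Big).
\]
Then $|\vartheta|$ is at most a constant times $1+|W'|$. By Bene\v s's criterion \cite[Corollary 3.5.16]{KS}, $L$ is a martingale conditionally on $\fff$.

We have $dY=\Lambda Y\,dt+\delta(dW'+\vartheta\,dt)$. Conditionally on $\fff$, Girsanov's theorem shows that $e^{-t\Lambda}Y_t$ is a centered Gaussian martingale under the measure with density $L$, with a non-random covariance. By \eqref{eq_product} and \eqref{eq_quasiexp}, the kernel $DL$ prices both $X$ and $Y$. Now let $\delta\to0$ and $g\to P_VX$.
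\end{proof}

The market prices of risk in this construction are not uniformly bounded. This distinguishes \eqref{AFs} from \eqref{AF}, and it changes both the constant and the effect of additional factors.

\begin{thrm}\label{thrm_free}
Let $E=\rr$, let Assumption~\ref{ass_Sharpe} hold, and let $X$ be priced by $D$. For every $d\ge1$,
\[
e_d^*(X)\le(d+1)\,\tau_d(X)\qquad\text{and}\qquad e^*_{46d}(X)\le\tau_d(X).
\]
For every balanced kernel, the constant $d+1$ is best possible.
\end{thrm}
\begin{proof}
By Proposition~\ref{prop_invariant}, completion does not change $e_k^*(X)$. We may therefore assume that $\Gamma=\Gamma_X$ is Hankel. Write $s_j$ and $\tau_j$ for its singular values and tails.

By Beurling's theorem, the $S$-invariant subspaces of codimension $m$ are the ranges of the isometries $\theta(S)$, where $\theta$ is a Blaschke product of degree $m$ with real coefficients. Propositions~\ref{prop_Hankel}(iii) and~\ref{prop_invariant} thus give
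\[
e_k^*(X)=\inf_{\deg\theta\le k}\|\Gamma\theta(S)\|^2 .
\]
Each $\Gamma\theta(S)$ is Hankel, and its singular values are at most those of $\Gamma$. Therefore
\begin{equation}\label{eq_onesided}
\|\Gamma\theta(S)\|^2\le m\|\Gamma\theta(S)\|_{\op}^2+\tau_m\qquad\text{for every }m.
\end{equation}
The null space of the approximant in (AAK) is $S$-invariant. So, for every $m$, some $\theta$ of degree at most $m$ satisfies $\|\Gamma\theta(S)\|_{\op}\le s_{m+1}$. Taking $m=d$ gives
\[
e_d^*(X)\le d\,s_{d+1}^2+\tau_d\le(d+1)\tau_d .
\]

For the second inequality, put $s=s_{2d+1}$, so that $\tau_d\ge ds^2+\tau_{2d}$. Start from the product $\theta$ obtained for $m=2d$. By \eqref{eq_onesided}, $\|\Gamma\theta(S)\|^2\le\tau_d+ds^2$.

As long as $\|\Gamma\theta(S)\|^2>\tau_d$, inequality \eqref{eq_onesided} with $m=2d$ forces $\|\Gamma\theta(S)\|_{\op}^2>s^2/2$. By (RK), there is then a point $\zeta$ with $\|\Gamma\theta(S)k_\zeta\|^2>s^2/(8e)$. Let $\theta'$ be a real Blaschke product of degree two with zeros $\zeta$ and $\bar\zeta$. The unit vector $k_\zeta$ is orthogonal to $\theta'H^2$. Hence replacing $\theta$ by $\theta\theta'$ lowers $\|\Gamma\theta(S)\|^2$ by at least $s^2/(8e)$. The procedure stops after at most $\lceil8ed\rceil\le22d$ steps, and the final degree is at most $46d$.

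For sharpness, take the matrix $\Gamma^M$ from Proposition~\ref{prop_lower} with $k=d$. By \eqref{eq_tauM}, $\tau_d(\Gamma^M)\le1+O(1/M)$. Let $\theta=\sum_j\theta_jz^j$ have degree at most $d$, and put $\theta_j=0$ for $j<0$. The entries of $\Gamma^M\theta(S)$ are
\[
c_n=M\theta_{d-1-n}+\theta_{2d-n}.
\]
If $\|\Gamma^M\theta(S)\|^2\le d+1$, then $\theta_0,\dots,\theta_{d-1}$ are $O(1/M)$. The Blaschke products of degree at most $d$, including the unimodular constants, form a compact set for locally uniform convergence in the disc. Every limit point of these $\theta$ as $M\to\infty$ is therefore $\pm z^d$. Thus $|c_d|=|\theta_d|\to1$. Since $\|\Gamma^M\theta(S)\|^2\ge(d+1)c_d^2$, the constant $d+1$ cannot be lowered.
\end{proof}

The last result of this section shows that neither the Sharpe ratio bound nor the completion can be dropped.

\begin{thrm}\label{thrm_threshold}
Let $E=\rr$, and let $k\ge1$ be arbitrary.
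\begin{enumerate}[(i)]
\item Suppose that $e^{-at}D_t^2$ is a martingale for a constant $a>\gamma-\rho$. Then there are markets $X^n$ priced by $D$ such that $\tau_1(X^n)$ is bounded and $e_k^*(X^n)\to\infty$.
\item Suppose that $D\equiv1$ and $\gamma>\rho$, and that $D$ is not completed. Then there are markets $X^n$ priced by $D$ such that $\tau_1(X^n)$ is bounded and $e_k(X^n)\to\infty$.
\end{enumerate}
\end{thrm}
\begin{proof}
The integral kernel $\one_{s+t\le1}$ on $[0,1]^2$ has infinite rank. Let $c_k>0$ be its squared Hilbert--Schmidt distance to the integral kernels of rank at most $k$. Suppose that $y$ belongs to a subspace of $L^2(\rr_+)$ of dimension at most $k$ that is invariant under left translation. Then $y(s+t)$ has rank at most $k$. By scaling,
\begin{equation}\label{eq_box}
\|\one_{[0,\ell]}-y\|_{L^2}^2\ge\frac1\ell\int_0^\ell\!\!\int_0^\ell|\one_{s+t\le\ell}-y(s+t)|^2\,ds\,dt\ge c_k\ell .
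\end{equation}

(i) Put $\delta=\rho+a-\gamma>0$ and
\[
X^n_t(u)=e^{-at}D_t\,e^{\gamma(t+u)/2}\one_{t+u\le n}.
\]
This field is priced by $D$, and $e^{-\rho t-\gamma u}\ee[X_t^n(u)^2]=e^{-\delta t}\one_{t+u\le n}$. Replacing the indicator by $\one_{u\le n}$ gives a one-factor model. Hence
\[
\tau_1(X^n)\le\int_0^\infty te^{-\delta t}dt=\delta^{-2}.
\]
If $V$ is invariant, then $e^{-\gamma u/2}V$ is a translation-invariant subspace of $L^2(\rr_+)$. Apply \eqref{eq_box} for each $t<n$, with $\ell=n-t$. Proposition~\ref{prop_invariant} gives
\[
e_k^*(X^n)\ge c_k\int_0^ne^{-\delta t}(n-t)\,dt\longrightarrow\infty .
\]

(ii) The roles of $t$ and $u$ are exchanged. Put $\delta=\gamma-\rho$ and $X^n_t(u)=e^{\rho(t+u)/2}\one_{t+u\le n}$. Replacing the indicator by $\one_{t\le n}$ shows that $\tau_1(X^n)\le\delta^{-2}$.

Let $Y$ be a $k$-factor model priced by $D\equiv1$. Then $\ee Y_t(u)=y(t+u)$ for some function $y$. Almost all translates $y(\cdot+u)$ lie in the span of the $k$ functions $t\mapsto\ee\beta_t^i$ in $L^2(e^{-\rho t}dt)$. By continuity of translation, they span a translation-invariant space of dimension at most $k$. Jensen's inequality and \eqref{eq_box}, applied for each $u<n$, give
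\[
\|X^n-Y\|^2\ge c_k\int_0^ne^{-\delta u}(n-u)\,du\longrightarrow\infty .\qedhere
\]
\end{proof}

Consequently, when $\pp$ itself must be the martingale measure, the price of no-arbitrage for a single curve is finite if and only if $\gamma=\rho$.

\section{The Price of No-Arbitrage for Bond Pricing}

In the bond market, factor models are usually written for the forward rates $f_t(u)$, and prices are $\exp(-\int_0^uf_t(x)\,dx)$. Such prices are positive and equal to one at maturity. The forward rates are not martingales, since they carry the HJM convexity drift. For Gaussian markets, Theorem~\ref{thrm_main} can be applied to the volatility instead.

Let $\gamma=\rho$, and let $W$ be a cylindrical Brownian motion on a Hilbert space $E$, possibly of infinite dimension. Let $\sigma:\rr_+\to E$ be measurable and locally bounded, with
\[
\int_0^\infty xe^{-\rho x}|\sigma(x)|^2dx<\infty .
\]
Let $\lambda\in E$ be a constant market price of risk, and put $b(u)=\lambda+\int_0^u\sigma(x)\,dx$. The arbitrage-free HJM model with these data and a deterministic, locally integrable initial curve $f_0$ is
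\begin{equation}\label{eq_HJM}
\begin{aligned}
f_t(u)&=f_0(t+u)+\tfrac12\big(|b(t+u)|^2-|b(u)|^2\big)+M_t(u),\\
M_t(u)&=\int_0^t\langle\sigma(t-s+u),dW_s\rangle .
\end{aligned}
\end{equation}
The quantity $\tau_d(M)$ is the weighted variance of the forward rates that is left unexplained by their first $d$ centered principal components.

\begin{thrm}\label{thrm_bond}
Let either $k=d$ and $c=2d+1$, or $k\ge4400\,d\log(900/\varepsilon)$ and $c=1+\varepsilon$ with $0<\varepsilon\le3$. There is an arbitrage-free model $\hat f$ of the form \eqref{eq_HJM}, driven by $W$ and with its own data $(\hat f_0,\hat\sigma,\hat\lambda)$, with the following properties.
\begin{enumerate}[(i)]
\item $\hat f$ is affine in a $k$-dimensional Ornstein--Uhlenbeck process.
\item Its tracking variance satisfies
\[
v\triangleq\int_0^\infty\!\!\int_0^\infty e^{-\rho(t+u)}\operatorname{Var}\big(f_t(u)-\hat f_t(u)\big)\,du\,dt\le c\,\tau_d(M).
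\]
\item Its bias $m(u)=\ee[f_t(u)-\hat f_t(u)]$ does not depend on $t$, and
\[
\int_0^\infty e^{-\rho u}|m(u)|\,du\le\|b\|_{\hhh}\sqrt v+\tfrac12v .
\]
\end{enumerate}
\end{thrm}
\begin{proof}
On the trivial stochastic base, $\Sigma_t(u)=\sigma(t+u)$ is an $E$-valued field, priced by the balanced kernel $D\equiv1$. For scalar $g\in L^2(e^{-\rho u}du)$, the It\^o isometry gives
\[
\|\Gamma_Mg\|^2=\frac1\rho\int_0^\infty e^{-\rho x}\Big|\int_0^\infty e^{-\rho u}\sigma(x+u)g(u)\,du\Big|^2dx=\frac1\rho\|\Gamma_\Sigma^*g\|^2 .
\]
Hence $\tau_d(M)=\tau_d(\Sigma)/\rho$.

By Propositions~\ref{prop_Hankel} and~\ref{prop_upper}, there is a priced $k$-factor model $\hat\Sigma$ with $\|\Sigma-\hat\Sigma\|^2\le c\,\tau_d(\Sigma)$. Martingales on the trivial base are constant. The proof of Proposition~\ref{prop_Hankel}(ii) therefore shows that
\[
\hat\Sigma_t(u)=\hat\sigma(t+u),\qquad\hat\sigma(x)=Ce^{x\Lambda}y,
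\]
for some $y\in\rr^k$, $\Lambda\in\rr^{k\times k}$ and linear map $C:\rr^k\to E$. The stochastic integral in \eqref{eq_HJM} for the volatility $\hat\sigma$ is
\[
\hat M_t(u)=\langle e^{u\Lambda}y,\beta_t\rangle,\qquad d\beta_t=\Lambda^\top\beta_t\,dt+C^*dW_t,\qquad\beta_0=0 .
\]
This proves (i). The It\^o isometry also gives (ii), since
\[
v=\|M-\hat M\|^2=\frac1\rho\|\Sigma-\hat\Sigma\|^2=\frac1\rho\int_0^\infty xe^{-\rho x}|\sigma(x)-\hat\sigma(x)|^2dx .
\]

For (iii), we use the Poincar\'e inequality for the exponential distribution,
\[
\min_{z\in E}\int_0^\infty e^{-\rho u}|g(u)-z|^2du\le\frac1\rho\int_0^\infty xe^{-\rho x}|g'(x)|^2dx .
\]
It follows by integrating $|g(u')-g(u)|^2\le(u'-u)\int_u^{u'}|g'|^2$ against $e^{-\rho(u+u')}$ over $u<u'$. It shows that $b\in\hhh$. It also allows $\hat\lambda$ to be chosen so that $\hat b=\hat\lambda+\int_0^\cdot\hat\sigma$ satisfies $\|b-\hat b\|_\hhh^2\le v$.

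Put $\hat f_0=f_0+\frac12(|b|^2-|\hat b|^2)$. By \eqref{eq_HJM}, $m=\frac12(|\hat b|^2-|b|^2)$. Thus
\[
|m|\le|b|\,|b-\hat b|+\tfrac12|b-\hat b|^2 ,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Conclusion}

The experiments of \cite{KH} suggested that an accurate factor model can be made arbitrage-free at little cost. For linear factor models of discounted or futures prices, under Assumption~\ref{ass_Sharpe}, the worst case of that cost is now known. With the completed kernel of the market, it is a factor of exactly $2d+1$ in mean-squared error, and the excess over principal components decays exponentially in the ratio $k/d$ of factors. With a free kernel and a single curve, the factor is exactly $d+1$, and the excess disappears once $k\ge46d$. These bounds do not depend on the dynamics of the market or on its number of noise sources. They fail when the squared Sharpe ratio is a constant above $\gamma-\rho$.

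Two questions are left open. The first is whether similar bounds hold when the approximating prices must also satisfy static constraints, such as positivity. The second is whether Theorem~\ref{thrm_bond} extends to stochastic volatility, where the convexity drift is random.

\end{document}
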